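# DISTRIBUTION-FREE IMPROVEMENT IN ESTIMATION OF A COVARIANCE MATRIX UNDER STEIN'S LOSS

Claude

*Autonomous unpublished manuscript*

For a random sample with unknown mean from any $p$-variate distribution, $p\ge2$, that has finite second moments and no mass on hyperplanes, the sample covariance matrix is shown to be dominated under Stein's loss by a triangular estimator with explicit constants. This holds at every sample size exceeding $p$, and extends to regression with an intercept. For a random sample, no function of the sample covariance matrix guarantees a larger reduction in risk, and the normal-theory constants of James and Stein do not give dominance. When the mean is known, a reduction bounded away from zero over the same class of distributions is possible if and only if $p\ge3$.

*Key words and phrases.* Covariance matrix, robustness of improvement, nonparametric inadmissibility, multivariate linear model, hat matrix, statistical decision theory.

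## 1. Introduction

Let the $N\times p$ response matrix $y$ follow the linear model

$$y=A\beta+e, \tag{1.1}$$

with a known $N\times m$ design $A$ of rank $m$ and unknown coefficients $\beta$. Throughout, $n=N-m\ge p\ge2$. The rows of $e$ are independent, with a common unknown distribution $F$. We assume only that $F$ belongs to the class $\mathcal F$ of distributions that have mean zero, have a finite covariance matrix $\Sigma$, and give probability zero to every affine hyperplane. Every centered density with finite second moments is included. A random sample with unknown mean is the case $A=\mathbf 1$, the vector of ones, and a random sample with known mean is the case $m=0$.

Put $\Pi=I-A(A^tA)^{-1}A^t$ and $S=y^t\Pi y$. The usual estimator of $\Sigma$ is $\hat\Sigma^{UB}=S/n$. Estimators are compared under Stein's loss

$$L(\hat\Sigma,\Sigma)=\operatorname{tr}\hat\Sigma\Sigma^{-1}-\log|\hat\Sigma\Sigma^{-1}|-p. \tag{1.2}$$

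For normal errors, $\hat\Sigma^{UB}$ was improved by James and Stein (1961), Takemura (1984) and Dey and Srinivasan (1985). Kubokawa and Srivastava (1999) asked whether these improvements depend on normality. By extending the Stein–Haff identity, they proved that the improvements persist when the whole matrix $e$ has an elliptically contoured density. That approach has since been carried to other losses; see Haddouche, Fourdrinier and Mezoued (2020). In that model, however, the rows of $e$ are independent only if they are normal.

For independent nonnormal observations, the literature has concentrated on large-dimensional limits [Ledoit and Wolf (2018), Karamikabir and Arashi (2026)] and on quadratic loss with elliptical rows [Ollila and Raninen (2019)]. Finite-sample shrinkage of a mean vector without normality is studied by Fathi, Goldstein, Reinert and Saumard (2022). We know of no earlier finite-sample dominance result under (1.2) that leaves the shape of $F$ unrestricted.

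This paper shows that no assumption on the shape is needed. Write $S=TT^t$, with $T$ lower triangular and of positive diagonal, and define

$$\hat\Sigma^{DF}=\frac1n\,T\operatorname{diag}(r_1^{-1},\dots,r_p^{-1})\,T^t,\qquad r_i=\frac N{N-1}\left\{1-\frac{N-p}{(N-i)(N-i+1)}\right\}. \tag{1.3}$$

If the design contains an intercept, then at every $F\in\mathcal F$ this estimator improves on $\hat\Sigma^{UB}$ by at least

$$\gamma_{N,p}=-\sum_{i=1}^p\log r_i>0 \tag{1.4}$$

(Theorem 1). For $A=\mathbf 1$, the constant $\gamma_{N,p}$ is exactly the largest improvement that a function of $S$ can guarantee (Theorem 2).

A known mean changes the answer. No function of $S$ then guarantees a positive improvement. Nevertheless, for $p\ge3$ an estimator that also uses one selected observation does so, whereas for $p=2$ no estimator can (Theorem 3). Here the closest precedents are the inadmissibility theorems of Brown (1988) and Yu (1989) for estimators of a continuous distribution function.

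Guarantees over all of $\mathcal F$ are small when $N$ is much larger than $p$. Theorem 4 gives an improvement of order $p^3/N^2$, for a known mean or a design with intercept, under a bound on the ratio of standard deviation to mean deviation. For a random sample this is the order of the James–Stein improvement under normality.

In place of integration by parts, the proofs use a positivity property of the hat matrix that holds for any independent and identically distributed rows.

## 2. Main results

For $F\in\mathcal F$ the matrix $S$ is almost surely positive definite. To see this, take $m$ rows of $(A,e)$ whose design parts are linearly independent, and add the other rows one at a time. Until the rank reaches $m+p$, a new row fails to raise it only if its error part lies in a proper affine subspace determined by the earlier rows.

The improvement of an estimator $\hat\Sigma$ is

$$\Delta(\hat\Sigma,F)=E_F\big[L(\hat\Sigma^{UB},\Sigma)-L(\hat\Sigma,\Sigma)\big].$$

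This is the difference of the risks whenever $\hat\Sigma^{UB}$ has finite risk. Every estimator constructed below lies between two positive multiples of $S$, so its $\Delta$ is finite on all of $\mathcal F$.

Our negative results use only the subclass $\mathcal F_c$ of distributions with bounded density and compact support. On $\mathcal F_c$ the risk of $\hat\Sigma^{UB}$ is finite, because $|S|$ is a nonzero polynomial in $e$ and so $\log|S|$ is locally integrable.

For positive constants $c=(c_1,\dots,c_p)$, let

$$\hat\Sigma(c)=n^{-1}T\operatorname{diag}(c_1,\dots,c_p)T^t.$$

The estimator $\hat\Sigma^{JS}$ of James and Stein (1961) has $c_i=n/(n+p+1-2i)$. Takemura (1984) removed its dependence on the coordinates by averaging over rotations. Dey and Srinivasan (1985), following Stein, applied the same constants to the eigenvalues of $S$.

We first express the improvement of $\hat\Sigma(c)$ in a form valid for every $F$. Factor $\Sigma=BB^t$, with $B$ lower triangular and of positive diagonal. The rows of $Z=e(B^t)^{-1}$ have mean zero and covariance $I$. Put $W=Z^t\Pi Z=T_0T_0^t$, so that $T=BT_0$.

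For $1\le k<p$, split $Z=(Z_1,Z_2)$ after its $k$th column and partition $W$ accordingly. Write $(a_i^t,b_i^t)$ for the $i$th row of $Z$, with $a_i\in\mathbb R^k$, and let $Q_k$ be the orthogonal projection on the column space of $\Pi Z_1$. Define

$$\omega_k=E\operatorname{tr}Z_2^tQ_kZ_2=E\operatorname{tr}W_{21}W_{11}^{-1}W_{12},\qquad \omega_0=\omega_p=0. \tag{2.1}$$

The squared lengths of the first $k$ columns of $T_0$ add up to $\operatorname{tr}W_{11}+\operatorname{tr}W_{21}W_{11}^{-1}W_{12}$, and $EW=nI$. Hence

$$E(T_0^tT_0)_{ii}=n+\omega_i-\omega_{i-1}. \tag{2.2}$$

Since $\operatorname{tr}\hat\Sigma(c)\Sigma^{-1}=n^{-1}\sum_ic_i(T_0^tT_0)_{ii}$, summation by parts gives

$$\Delta(\hat\Sigma(c),F)=\sum_{i=1}^p(1-c_i+\log c_i)+\frac1n\sum_{k=1}^{p-1}(c_{k+1}-c_k)\,\omega_k. \tag{2.3}$$

Under normality, $\omega_k=k(p-k)$. The problem is to find how small $\omega_k$ can be in general, and our tool is the following lemma.

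**Lemma 1.** *Let $(g_i,v_i)$, $i=1,\dots,N$, be independent and identically distributed, where $N\ge2$, $g_i\in\mathbb R^d$, $v_i\in\mathbb R$ and $Ev_1^2<\infty$. Let $P$ be the orthogonal projection on the column space of the matrix with rows $g_i^t$. Then $E[v_1v_2P_{12}]\ge0$. Consequently, with $v=(v_1,\dots,v_N)^t$,*

$$E[v^tPv]\ge N\,E[v_1^2P_{11}].$$

No symmetry, centering or independence between $g_i$ and $v_i$ is required. For $d=1$ and $v_i\equiv1$, the lemma says that a self-normalized sum has second moment at least one, a result of Jonsson (2010). The proof is in the Appendix.

We apply Lemma 1 twice to obtain the sharp bound on $\omega_k$. The combination of leverages with Jensen's inequality below is similar to that in Corollary 1 of Mourtada (2022), who bounds a prediction risk. Put

$$\rho_k=\frac{k(p-k)}{(N-1)(N-k)},\qquad k=0,\dots,p.$$

We say that the design *contains an intercept* if $\mathbf 1$ lies in the column space of $A$.

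**Lemma 2.** *Let $F\in\mathcal F$ and $1\le k<p$.*

(a) *If the design contains an intercept, then $\omega_k\ge n\rho_k$.*

(b) *If the design contains an intercept or $m=0$, then*

$$\omega_k\ge n\,E\frac{|a_1|^2|b_1|^2}{N+|a_1|^2}.$$

**Proof.** Suppose first that $A=\mathbf 1$, so that $n=N-1$. The projection on the column space of $(\mathbf 1,Z_1)$ is $P=N^{-1}\mathbf 1\mathbf 1^t+Q_k$. Apply Lemma 1 to each column of $Z_2$, with $g_i^t=(1,a_i^t)$. Since $E|Z_2^t\mathbf 1|^2=N(p-k)=NE|b_1|^2$, we obtain

$$\omega_k\ge E\big[|b_1|^2(NP_{11}-1)\big]. \tag{2.4}$$

Let $U$ be the $(N-1)\times k$ matrix with rows $(a_i-a_1)^t$, $i\ge2$, and let $P_U$ project on its column space. The reciprocal of $P_{11}$ is the least squared length of a vector in the range of $P$ whose first entry is one. Thus

$$P_{11}^{-1}=1+\min_\xi|\mathbf 1+U\xi|^2=N-\mathbf 1^tP_U\mathbf 1. \tag{2.5}$$

Let $E_1$ denote expectation given $(a_1,b_1)$. Under this conditioning the rows of $U$ are independent and identically distributed, and $U$ has rank $k$ almost surely. Lemma 1 with $v_i\equiv1$ therefore gives

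$$E_1[\mathbf 1^tP_U\mathbf 1]\ge E_1\operatorname{tr}P_U=k.$$

By (2.5) and Jensen's inequality, $E_1P_{11}\ge(N-k)^{-1}$. Substitution in (2.4) yields $\omega_k\ge k(p-k)/(N-k)$, which is (a).

For (b), use $\mathbf 1^tP_U\mathbf 1\ge2\xi^tU^t\mathbf 1-|U\xi|^2$ with $\xi=-a_1/(1+|a_1|^2)$. Because $Ea_i=0$ and $Ea_ia_i^t=I$, this gives

$$E_1[\mathbf 1^tP_U\mathbf 1]\ge\frac{(N-1)|a_1|^2}{1+|a_1|^2}.$$

Jensen's inequality now gives $NE_1P_{11}-1\ge(N-1)|a_1|^2/(N+|a_1|^2)$, and (b) follows from (2.4).

Next let $A$ be any design containing an intercept. The function

$$\phi(W)=\operatorname{tr}W_{21}W_{11}^{-1}W_{12}=\max_X\big(2\operatorname{tr}X^tW_{12}-\operatorname{tr}X^tW_{11}X\big)$$

is convex and homogeneous of degree one. The average of $\Gamma^t\Pi\Gamma$ over all permutation matrices $\Gamma$ is permutation invariant, annihilates $\mathbf 1$ and has trace $n$. It therefore equals $n(N-1)^{-1}J$, where $J=I-N^{-1}\mathbf 1\mathbf 1^t$. As $\Gamma Z$ is distributed like $Z$, convexity implies

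$$E\phi(Z^t\Pi Z)\ge\frac n{N-1}\,E\phi(Z^tJZ).$$

Both bounds thus follow from the case $A=\mathbf 1$.

Finally, let $m=0$, so that $n=N$. Lemma 1 gives directly

$$\omega_k\ge n\,E\big[|b_1|^2(Q_k)_{11}\big]. \tag{2.6}$$

The vector $Z_1a_1$ lies in the range of $Q_k$, so $(Q_k)_{11}\ge|a_1|^4/|Z_1a_1|^2$. Also $E_1|Z_1a_1|^2=|a_1|^4+(n-1)|a_1|^2$. Jensen's inequality gives $E_1(Q_k)_{11}\ge|a_1|^2/(n-1+|a_1|^2)$, which implies (b). □

The main dominance result now follows.

**Theorem 1.** *Suppose that the design contains an intercept. If $0<c_1\le\dots\le c_p$, then for every $F\in\mathcal F$,*

$$\Delta(\hat\Sigma(c),F)\ge\sum_{i=1}^p(1-c_ir_i+\log c_i). \tag{2.7}$$

*In particular, $\Delta(\hat\Sigma^{DF},F)\ge\gamma_{N,p}>0$ for every $F\in\mathcal F$, and $\hat\Sigma^{UB}$ is inadmissible in the nonparametric model.*

**Proof.** The identity

$$(N-1)\rho_k=k+(N-p)-\frac{N(N-p)}{N-k}$$

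shows that $r_i=1+\rho_i-\rho_{i-1}$. Inserting Lemma 2(a) in (2.3) gives (2.7).

By (1.3) the $r_i$ are positive and strictly decreasing, so we may take $c_i=r_i^{-1}$. The right side of (2.7) is then $\gamma_{N,p}$. It is positive by strict concavity of the logarithm, since the $r_i$ are unequal and have average one. □

For example, $\gamma_{3,2}=\log(16/15)$. For fixed $p$ and large $N$, $\gamma_{N,p}\sim p(p^2-1)/(6N^4)$. For $N=p+1\to\infty$ it tends to

$$-1-\sum_{j\ge1}\log\Big\{1-\frac1{j(j+1)}\Big\}\approx0.215.$$

Dependence on the coordinate system is not needed for the improvement. Write $S=\sum_il_ih_ih_i^t$, with eigenvalues $l_1\ge\dots\ge l_p$ and orthonormal eigenvectors $h_i$, and put $\rho=\rho_{p-1}<1$. Consider the orthogonally equivariant estimators

$$\hat\Sigma^{O}=\int_{O(p)}\Gamma\,\hat\Sigma^{DF}(\Gamma^tS\Gamma)\,\Gamma^t\,d\Gamma,\qquad
\hat\Sigma^{E}=\frac1n\left\{\frac{p-1}{p-1+\rho}\sum_{i<p}l_ih_ih_i^t+\frac{l_ph_ph_p^t}{1-\rho}\right\}.$$

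The first is Takemura's construction applied to (1.3), with $d\Gamma$ the invariant probability measure. The second only rescales the eigenvalues.

**Proposition 1.** *If the design contains an intercept, then for every $F\in\mathcal F$,*

$$\Delta(\hat\Sigma^O,F)\ge\gamma_{N,p},\qquad
\Delta(\hat\Sigma^E,F)\ge-(p-1)\log\Big(1+\frac\rho{p-1}\Big)-\log(1-\rho)>0.$$

**Proof.** The class $\mathcal F$ is closed under rotations. Each integrand in $\hat\Sigma^O$ therefore has improvement at least $\gamma_{N,p}$, and convexity of the loss proves the first claim.

For the second, rotate so that $\Sigma$ is diagonal with its smallest eigenvalue $\sigma_p$ in the last place. Then

$$l_p\,h_p^t\Sigma^{-1}h_p\le\frac{l_p}{\sigma_p}\le\frac1{\sigma_p(S^{-1})_{pp}}=(T_0^tT_0)_{pp}.$$

By (2.2) and Lemma 2(a), the last term has expectation at most $n(1-\rho)$. Hence

$$E\operatorname{tr}\hat\Sigma^E\Sigma^{-1}\le\frac{p(p-1)}{p-1+\rho}+\Big(\frac1{1-\rho}-\frac{p-1}{p-1+\rho}\Big)(1-\rho)=p.$$

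The stated bound is $\log(|\hat\Sigma^E|/|\hat\Sigma^{UB}|)$, and it is positive by strict concavity of the logarithm. □

To show that Theorem 1 is sharp we need two more lemmas, both proved in the Appendix. Call $F$ *standard* if it lies in $\mathcal F_c$, has covariance $I$ and is invariant under sign changes of the coordinates.

**Lemma 3.** *If $A=\mathbf 1$, there is a sequence of standard distributions along which $\omega_k\to n\rho_k$ for all $k$ simultaneously. If $m=0$, there is one along which $\omega_k\to0$ for all $k$.*

The next lemma is an instance of the Hunt–Stein theorem [Kiefer (1957)]. Let $\mathcal G$ be the group of lower triangular matrices with positive diagonal. For $B\in\mathcal G$, let $F_B$ be the law of $Bx$ when $x$ has law $F$.

**Lemma 4.** *If $F$ is standard and $\hat\Sigma$ is any estimator that is a function of $S$, then*

$$\inf_{B\in\mathcal G}\Delta(\hat\Sigma,F_B)\le-\sum_{i=1}^p\log\Big(1+\frac{\omega_i-\omega_{i-1}}n\Big),$$

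*where the $\omega_i$ are those of $F$.*

**Theorem 2.** *Let $A=\mathbf 1$.*

(a) *For $0<c_1\le\dots\le c_p$, the right side of (2.7) equals $\inf_{F\in\mathcal F}\Delta(\hat\Sigma(c),F)$.*

(b) *Every estimator $\hat\Sigma$ that is a function of $S$ satisfies $\inf_{F\in\mathcal F_c}\Delta(\hat\Sigma,F)\le\gamma_{N,p}$. Thus $\hat\Sigma^{DF}$ maximizes the guaranteed improvement among such estimators.*

(c) *For every $N>p\ge2$, there is an $F\in\mathcal F_c$ at which $\hat\Sigma^{JS}$ has larger risk than $\hat\Sigma^{UB}$.*

**Proof.** Part (a) follows from (2.3), (2.7) and Lemma 3. Part (b) follows from Lemmas 3 and 4, because $1+\rho_i-\rho_{i-1}=r_i$.

For (c), put $t_i=(p+1-2i)/n$, so that $c_i=(1+t_i)^{-1}$. For $k<p$ we have $N-k\ge2$, and hence $n\rho_k\le k(p-k)/2$. By (2.3), the limit of $\Delta(\hat\Sigma^{JS},F)$ along the sequence of Lemma 3 is at most

$$\sum_i\Big\{1-\frac{1+t_i/2}{1+t_i}-\log(1+t_i)\Big\}=-\sum_{t_i>0}\Big\{\frac{t_i^2}{1-t_i^2}+\log(1-t_i^2)\Big\}<0.$$

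Here the terms for $t_i$ and $-t_i$ have been paired. □

Thus the first dominance result of Kubokawa and Srivastava (1999) extends to arbitrary random samples only after the constants are changed.

We turn to a known mean, $m=0$, and write $y_1^t,\dots,y_n^t$ for the rows of $y$. Let $y_*$ be the observation whose first coordinate is smallest in absolute value; it is almost surely unique. Let $S_1=s_1s_1^t/s_{11}$, where $s_1$ is the first column of $S$. With $K=(4n)^n$ and $\varepsilon=1/(4K^2)$, define

$$\hat\Sigma^*=n^{-1}\big\{S-(K-1)\varepsilon S_1-\varepsilon\,y_*y_*^t\big\}.$$

**Theorem 3.** *Let $m=0$.*

(a) *If $p\ge3$, then $\Delta(\hat\Sigma^*,F)\ge(4n)^{-2n}/16$ for every $F\in\mathcal F$. In particular, $\hat\Sigma^{UB}$ is inadmissible.*

(b) *If $p=2$, every estimator $\hat\Sigma$ based on $y$ satisfies $\inf_{F\in\mathcal F_c}\Delta(\hat\Sigma,F)\le0$.*

(c) *For every $p\ge2$, every estimator $\hat\Sigma$ that is a function of $S$ satisfies $\inf_{F\in\mathcal F_c}\Delta(\hat\Sigma,F)\le0$.*

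**Proof.** Part (c) follows from Lemmas 3 and 4, and part (b) is proved in the Appendix.

For (a), take $k=1$. Then $a_i$ is a fixed positive multiple of the first coordinate of $y_i$, and $E|b_1|^2=p-1$. Let $u$ be the value at $|a_1|$ of the distribution function of $|a_1|$, which is continuous. Given the first row, $|a_1|$ is the largest of the $|a_i|$ with probability $u^{n-1}$, and the smallest with probability $(1-u)^{n-1}$.

When $|a_1|$ is the largest, $(Q_1)_{11}=a_1^2/\sum_ia_i^2\ge1/n$. So (2.2) and (2.6) give

$$E\operatorname{tr}S_1\Sigma^{-1}=n+\omega_1\ge n+E\big[|b_1|^2u^{n-1}\big].$$

Since $y_i^t\Sigma^{-1}y_i\ge|b_i|^2$, exchangeability gives

$$E\,y_*^t\Sigma^{-1}y_*\ge n\,E\big[|b_1|^2(1-u)^{n-1}\big].$$

Using $(K-1)/n\ge(4n)^{n-1}$, we obtain

$$E\operatorname{tr}(\hat\Sigma^{UB}-\hat\Sigma^*)\Sigma^{-1}\ge(K-1)\varepsilon+\varepsilon\,E\Big[|b_1|^2\big\{(4nu)^{n-1}+(1-u)^{n-1}\big\}\Big].$$

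The expression in braces is at least $3/4$. Its first term is at least one when $u\ge1/(4n)$, and its second is at least $3/4$ otherwise. As $p-1\ge2$, the right side is at least $K\varepsilon+\varepsilon/2$.

On the other hand, $\operatorname{tr}S^{-1}S_1=1$ and $y_*^tS^{-1}y_*\le1$. The nonnegative definite matrix $S^{-1/2}(S-n\hat\Sigma^*)S^{-1/2}$ therefore has trace at most $K\varepsilon\le1/2$. It follows that $\hat\Sigma^*$ is positive definite and that

$$\log\frac{|\hat\Sigma^*|}{|\hat\Sigma^{UB}|}\ge\log(1-K\varepsilon)\ge-K\varepsilon-K^2\varepsilon^2.$$

Adding the two bounds gives $\Delta\ge\varepsilon/2-K^2\varepsilon^2=1/(16K^2)$. □

The proof explains the role of the dimension. The quantity $\omega_1$ can be very small only if the variance of the last $p-1$ standardized coordinates is carried by observations whose first coordinate is very small. In that case, removing a fraction of $y_*y_*^t$ gains about $p-1$ units in the trace and costs at most about one unit in the log determinant.

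The margin in Theorem 3(a) settles admissibility but is of no numerical use. A mild restriction on $F$ gives a much larger one. For $\kappa\ge1$, let $\mathcal F(\kappa)$ consist of the $F\in\mathcal F$ such that, when $x$ has law $F$,

$$E(v^tx)^2\le\kappa\,(E|v^tx|)^2\qquad\text{for all }v\in\mathbb R^p.$$

This requires neither symmetry nor moments beyond the second. In every dimension, the normal distribution has $\kappa=\pi/2$, and the multivariate $t$ distribution with three degrees of freedom has $\kappa=\pi^2/4$.

**Theorem 4.** *Suppose that the design contains an intercept or that $m=0$, and let $1\le\kappa<p$. Put*

$$\theta=\frac3{32}\Big(\frac1\kappa-\frac1p\Big)^2,\qquad c_i=1-\frac{\theta(p+1-2i)}N.$$

*Then $\Delta(\hat\Sigma(c),F)\ge\theta^2p^3/(3N^2)$ for every $F\in\mathcal F(\kappa)$.*

**Proof.** Let $(z_1,\dots,z_p)$ be a row of $Z$, and put

$$\mu_k=E\Big(\sum_{i\le k}z_i^2\sum_{j>k}z_j^2\Big)^{1/2}.$$

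Lemma 2(b) and the Cauchy–Schwarz inequality give $\omega_k/n\ge\mu_k^2/(N+k)\ge\mu_k^2/(2N)$.

The pairs $i<j$ with $i+j=2k$ are disjoint and satisfy $i\le k<j$, and the same is true of those with $i+j=2k+1$. Applying the Cauchy–Schwarz inequality to each of these families, and then using $E|z_i|\ge\kappa^{-1/2}$, we get

$$2\sum_{k=1}^{p-1}\mu_k\ge E\sum_{i<j}|z_iz_j|=\frac12\Big\{E\Big(\sum_i|z_i|\Big)^2-p\Big\}\ge\frac{p^2}2\Big(\frac1\kappa-\frac1p\Big).$$

Consequently,

$$\frac1n\sum_k\omega_k\ge\frac{(\sum_k\mu_k)^2}{2Np}\ge\frac{\theta p^3}{3N}.$$

Now $c_{k+1}-c_k=2\theta/N$. Also $|1-c_i|\le1/2$, so

$$\sum_i(1-c_i+\log c_i)\ge-\sum_i(1-c_i)^2\ge-\frac{\theta^2p^3}{3N^2}.$$

The result follows from (2.3). □

For $m=0$ and estimators based on $S$, the condition $\kappa<p$ cannot be replaced by any $\kappa>p$. Let $x$ be uniform on the $2p$ points $\pm\sqrt p$ of the coordinate axes, add independent noise uniform on a ball of radius $\eta$, and rescale to covariance $I$. This standard distribution and its linear images lie in $\mathcal F(\kappa)$ for small $\eta$.

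As $\eta\to0$, $\operatorname{tr}Z_2^tQ_kZ_2$ tends to zero whenever every axis occurs in the sample, and its upper limit is at most $np$ otherwise. Hence $\limsup\omega_k/n\le p^2(1-1/p)^n$. By Lemma 4, for fixed $p$ the improvement guaranteed on $\mathcal F(\kappa)$ is then at most exponentially small in $n$.

Several questions remain. Theorem 2(b) does not cover estimators that use more of the sample than $S$, and Theorem 1 does not cover designs without an intercept. For $p=2$ and a known mean, Theorem 3(b) excludes a uniform improvement but does not decide whether $\hat\Sigma^{UB}$ is admissible.

## APPENDIX

**Proof of Lemma 1.** Let $G$ be the matrix with rows $g_i^t$, and for $\lambda>0$ put $P^\lambda=G(G^tG+\lambda I)^{-1}G^t$. The entries of $P^\lambda$ are bounded by one and converge to those of $P$ as $\lambda\downarrow0$. It therefore suffices to show that $E[v_1v_2P^\lambda_{12}]\ge0$.

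Condition on the observations with $i\ge3$, and put

$$V=\lambda I+\sum_{i\ge3}g_ig_i^t,\qquad u_i=V^{-1/2}g_i\quad(i=1,2).$$

The pairs $(u_1,v_1)$ and $(u_2,v_2)$ are conditionally independent and identically distributed. If $U$ has rows $u_1^t$ and $u_2^t$, the leading $2\times2$ block of $P^\lambda$ is

$$U(I+U^tU)^{-1}U^t=I-(I+UU^t)^{-1}.$$

Thus

$$P^\lambda_{12}=\frac{u_1^tu_2}{(1+|u_1|^2)(1+|u_2|^2)-(u_1^tu_2)^2}
=\sum_{j=0}^\infty\big\langle\Psi_j(u_1),\Psi_j(u_2)\big\rangle,\qquad
\Psi_j(u)=\frac{u^{\otimes(2j+1)}}{(1+|u|^2)^{j+1}}. \tag{A.1}$$

All terms of the series have the sign of $u_1^tu_2$, so their absolute values add up to $|P^\lambda_{12}|\le1$. We may therefore multiply by $v_1v_2$ and integrate term by term. The conditional expectation of $v_1v_2P_{12}^\lambda$ is

$$\sum_{j=0}^\infty\big|E[v_1\Psi_j(u_1)\mid V]\big|^2\ge0.$$

The last assertion follows from $E[v^tPv]=NE[v_1^2P_{11}]+N(N-1)E[v_1v_2P_{12}]$. □

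**Proof of Lemma 3.** Let $g=\exp(-\lambda\tau)u$, where $\tau$ is uniform on $(0,1)$ and $u$ is independent of $\tau$ and uniform on the unit ball of $\mathbb R^p$. Let $\vartheta$ be independent of $g$ and uniform on the $2p$ signed coordinate vectors. Define

$$x=\begin{cases}g,&\text{with probability }1-\eta,\\ \eta^{-1}\vartheta+\eta g,&\text{with probability }\eta.\end{cases}$$

Call an observation of the second kind *exceptional*. The covariance of $x$ is $\sigma^2I$, with $\sigma^2\sim(p\eta)^{-1}$ as $\eta\to0$, and the law of $x/\sigma$ is standard. If $X=(X_1,X_2)$ is a sample of $N$ copies of $x$, split after column $k$, then

$$\omega_k=\sigma^{-2}E\operatorname{tr}X_2^tQ_kX_2.$$

Fix $\lambda$ and let $\eta\to0$. Samples with no exceptional row contribute $O(\eta)$ to $\omega_k$. So do samples with two or more exceptional rows, since their probability is $O(\eta^2)$ and the trace is $O(\eta^{-2})$.

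Exactly one exceptional row occurs with probability $N\eta(1+o(1))$, and we may take it to be the first. If its $\vartheta$ lies on one of the first $k$ axes, then $X_2$ is bounded and the contribution is negligible. Otherwise, which has probability $(p-k)/p$, the trace equals $\eta^{-2}(Q_k)_{11}+O(\eta^{-1})$ and the first row of $X_1$ tends to zero.

The other rows of $X_1$ form an $(N-1)\times k$ matrix $U$ of rank $k$, whose rows are copies of the first $k$ coordinates of $g$. For $m=0$, it follows that $(Q_k)_{11}\to0$, and hence $\omega_k\to0$. For $A=\mathbf 1$, (2.5) and bounded convergence give

$$\omega_k\longrightarrow(p-k)\Big\{E\frac N{N-\mathbf 1^tP_U\mathbf 1}-1\Big\}. \tag{A.2}$$

Now let $\lambda\to\infty$. Order the rows of $U$ by increasing $\tau$. Let $U'$ consist of the first $k$ rows and $U''$ of the rest. Each entry of $U''(U')^{-1}$ is a quantity free of $\lambda$ multiplied by $\exp\{-\lambda(\tau_i-\tau_j)\}$ with $\tau_i>\tau_j$, so it tends to zero almost surely. Hence $P_U$ tends to the projection on $k$ coordinate axes, and $\mathbf 1^tP_U\mathbf 1\to k$.

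Since $N-\mathbf 1^tP_U\mathbf 1\ge1$, the right side of (A.2) tends to $k(p-k)/(N-k)=n\rho_k$. The construction does not depend on $k$, so a diagonal sequence serves for all $k$. □

**Proof of Lemma 4.** Write $\hat\Sigma=n^{-1}TC(T)T^t$. Under $F_B$ we have $T=BT_0$, and the loss is $\ell(T_0,C(BT_0))$, where

$$\ell(t,C)=n^{-1}\operatorname{tr}t^ttC-\log|C|-\log|tt^t/n|-p\ge0.$$

The group $\mathcal G$ is solvable and hence amenable. So there are probability measures $\nu_j$ on $\mathcal G$ such that, for each $t\in\mathcal G$, the total variation distance between $\nu_j$ and its right translate by $t$ tends to zero; see Bondar and Milnes (1981). For $\ell_q=\min(\ell,q)$, bounded convergence gives

$$\begin{aligned}
\sup_BE\ell(T_0,C(BT_0))&\ge\int E\ell_q(T_0,C(BT_0))\,\nu_j(dB)\\
&=\int E\ell_q(T_0,C(B))\,\nu_j(dB)+o(1)\\
&\ge\inf_CE\ell_q(T_0,C)+o(1).
\end{aligned}$$

As $q\to\infty$, the last infimum tends to $\inf_CE\ell(T_0,C)$. Indeed, $\ell(t,C)\to\infty$ as $C$ leaves compact subsets of the positive definite cone. By Fatou's lemma, approximate minimizers therefore have a convergent subsequence, and a second use of Fatou's lemma gives the claim.

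Put $M=n^{-1}ET_0^tT_0$, which has trace $p$. The infimum of $E\ell(T_0,C)$ is attained at $C=M^{-1}$ and equals $E\ell(T_0,I)+\log|M|$. Here $E\ell(T_0,I)$ is the risk of $\hat\Sigma^{UB}$ at every $F_B$. Thus $\inf_B\Delta(\hat\Sigma,F_B)\le-\log|M|$. Invariance under sign changes makes $M$ diagonal, and (2.2) gives its entries. □

**Proof of Theorem 3(b).** We construct priors on $\mathcal F_c$ under which the average improvement of every estimator is arbitrarily small.

Fix $0<\delta<1$ and $q\ge2$. Let $\xi$ and $\zeta$ be independent and uniform on $\{x:1-\delta\le|x|\le1\}$. For integers $u$ and $w\ge1$, let $F_{u,w}\in\mathcal F_c$ be the law of

$$(q^{\tau}\xi,\ q^{-\tau}\zeta),$$

where $\tau$ is uniform on $\{u,\dots,u+w-1\}$ and independent of $(\xi,\zeta)$. Its covariance is $\operatorname{diag}(\sigma_1,\sigma_2)$, with

$$\sigma_1^{-1}\ge(1-q^{-2})\,w\,q^{-2(u+w-1)},\qquad \sigma_2^{-1}\ge(1-q^{-2})\,w\,q^{2u}. \tag{A.3}$$

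Give $(u,w)$ a prior proportional to $w^{-1}\exp(-\alpha|u|)$ on $u\in\mathbb Z$ and $1\le w\le\Lambda$, where $\alpha>0$. The risk of $\hat\Sigma^{UB}$ does not depend on $u$, so its prior average is finite.

Allow the estimator to observe the labels $\tau_1,\dots,\tau_n$ as well as $y$. Given the labels, $y$ is independent of $(u,w)$. The posterior mean of $\Sigma^{-1}$ is therefore a function $D=\operatorname{diag}(D_1,D_2)$ of the labels alone, and the Bayes estimator is $D^{-1}$. The posterior improvement of any estimator is at most

$$\operatorname{tr}(DS/n)-2-\log|DS/n|.$$

Since $E\operatorname{tr}(DS/n)=E\operatorname{tr}(\Sigma^{-1}S/n)=2$, the prior average of $\Delta$ is at most

$$-E\log|DS/n|=-\sum_{i=1}^2E\log(D_is_{ii}/n)-E\log(1-R^2), \tag{A.4}$$

where $R=s_{12}/(s_{11}s_{22})^{1/2}$.

Let $\tau_+$ and $\tau_-$ be the largest and smallest labels, and put $h=\tau_+-\tau_-+1$. For each $w$ with $h\le w\le\Lambda$, there are $w-h+1$ values of $u$ consistent with the labels. Each has posterior weight proportional to $w^{-n-1}\exp(-\alpha|u|)$, and any two of these exponential factors have ratio at most $\exp(\alpha\Lambda)$. In $D_1$, retain only the terms with $u+w-1=\tau_+$. By (A.3),

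$$D_1\ge(1-q^{-2})\exp(-\alpha\Lambda)\,q^{-2\tau_+}\,\frac{\sum_{w=h}^\Lambda w^{-n}}{\sum_{w=h}^\Lambda(w-h+1)w^{-n-1}}.$$

Because $(w-h+1)/w$ is nondecreasing in $w$, extending both sums to infinity cannot increase the ratio. Define

$$\psi(h)=n\,\frac{\sum_{w\ge h}(w-h+1)w^{-n-1}}{\sum_{w\ge h}w^{-n}}.$$

Then $\psi\le n$. Comparison with integrals gives $\psi(h)\to n\{1-(n-1)/n\}=1$ as $h\to\infty$. Since $s_{11}\ge(1-\delta)^2q^{2\tau_+}$, we have

$$D_1s_{11}/n\ge(1-q^{-2})\exp(-\alpha\Lambda)(1-\delta)^2/\psi(h). \tag{A.5}$$

Retaining instead the terms with $u=\tau_-$ gives the same bound for $D_2s_{22}/n$.

It remains to control $R$. We have $|s_{12}|=|\sum_i\xi_i\zeta_i|\le n$. So when $h\ge2$,

$$|R|\le\frac n{(1-\delta)^2q}.$$

When $h=1$, $R$ is the uncentered correlation of the $\xi_i$ and $\zeta_i$. The conditional mean of $-\log(1-R^2)$ is then a constant $C_\delta$ depending only on $n$ and $\delta$. It is finite by local integrability of the logarithm of a nonzero polynomial.

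The distribution of $h$ does not depend on $q$, $\alpha$ or $\delta$. Letting $q\to\infty$ and $\alpha\to0$ in (A.4) and (A.5), we obtain

$$\inf_{F\in\mathcal F_c}\Delta(\hat\Sigma,F)\le2E\log\psi(h)+C_\delta\Pr(h=1)-4\log(1-\delta).$$

As $\Lambda\to\infty$, $w$ tends to infinity in probability, because $\sum w^{-1}$ diverges. So does $h$, since $\Pr(h\le j\mid w)\le2j/w$. The first two terms therefore have upper limit at most zero. Letting $\delta\to0$ completes the proof. □
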